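\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A Decidability Dichotomy for R\'enyi Information Flow\\ of Rational Order $\alpha\neq1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bounding problem of quantitative information flow asks whether a system leaks at most a given number of bits. For min entropy and deterministic finite-state systems, it reduces to HyperCTL model checking. We determine how far decidability extends along the R\'enyi scale. Our systems are deterministic and finite-state, and they read a uniformly random secret stream. Leakage is measured with Arimoto's conditional entropy of a fixed order $\alpha\neq1$, where $\alpha$ is a positive rational or $\infty$. The bounding problem is decidable for $\alpha\in\{\infty,\frac12,\frac13,\dots\}$ and $\Pi^0_1$-complete for every other such order. The same orders are the decidable ones for the leakage per step. In particular, for every positive non-integer rational order, it is undecidable whether the R\'enyi entropy rate of a hidden Markov chain is at most a given rational. For probabilistic systems with one secret bit, the method gives undecidability for Shannon entropy and for every normalized continuous uncertainty measure that is semialgebraic over $\Q$ and not piecewise affine.
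\end{abstract}

\section{Introduction}

Temporal logics for hyperproperties~\cite{CS10,FRS13,CFKMRS14} have turned many separately studied security policies into instances of one model checking problem. Among these policies are quantitative ones, which tolerate a leak as long as it is small. Finkbeiner, Rabe, and S\'anchez~\cite{FRS13} state the \emph{bounding problem} for an arbitrary measure of entropy $\Ent$: is the difference $\Ent(H)-\Ent(H\mid O)$ between the initial and the remaining uncertainty about a secret $H$ at most $n$? For min entropy~\cite{Smith09}, a deterministic system, and a uniform secret, they express the bound in their logic HyperCTL. This decides the problem for finite-state reactive systems.

Min entropy models an attacker with a single guess. It is the endpoint $\alpha=\infty$ of the R\'enyi scale, whose other orders model other attackers~\cite{Arikan96,LKSC19}. Results on bounding problems cover Boolean programs with finitely many secrets~\cite{YT11,CKV14} and reactive properties that count traces~\cite{FHT18}. They do not say which of the other orders admit an algorithm when the secret is a stream.

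In this paper we answer this question for all positive rational orders $\alpha\neq1$, for deterministic finite-state systems with a uniform secret stream (Theorem~\ref{thm:main}). Apart from min entropy, the decidable orders are exactly $\frac12,\frac13,\frac14,\dots$ Thus every rational order strictly between Shannon entropy and min entropy is undecidable, including collision entropy. For these orders, no extension of the logic with decidable model checking and no computable transformation of the system can reproduce the treatment of min entropy in~\cite{FRS13}.

The closest earlier result is Kiefer's theorem that it is undecidable whether the total variation distance of two hidden Markov models exceeds a threshold~\cite{Kiefer18}. That proof uses the corner of the absolute value to detect a word that a probabilistic automaton accepts with probability above $\frac12$. The undecidability of bounds on the joint spectral radius~\cite{BT00} similarly uses a maximum over words. R\'enyi leakage offers neither device. It is determined by a sum $\sum_w p(w)^{1/\alpha}$, whose terms are all positive and depend analytically on the nonzero probabilities $p(w)$. On the positive side, R\'enyi entropy rates of hidden Markov chains are known to have algebraic descriptions at integer orders above one~\cite{BS17}.

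Our proof has two steps. First, we show that sums of \emph{quotients} of weighted automata can test counters for equality without any error. Second, we remove the division. A quotient occurs as one term in the Taylor expansion of the entropy function. We write the higher terms exactly as a sum of much smaller quotients and repeat. The repetition needs only three registers, which are updated linearly, so one finite automaton generates all of its infinitely many rounds. The analytic idea behind this step goes back to Wolff~\cite{Wolff21}, who showed that integrals of holomorphic functions can be replaced by absolutely convergent sums of point values (see also~\cite{BSZ60}). We need, and construct, such sums with a finite-state description.

Section~\ref{sect:problem} defines the problem and settles the decidable cases. Sections~\ref{sect:quotients} and~\ref{sect:division} carry out the two steps. Section~\ref{sect:security} completes the dichotomy and treats other measures of uncertainty, and Section~\ref{sect:conclusions} lists what remains. Two analytic lemmas are proved in the appendix.

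\section{The Bounding Problem}
\label{sect:problem}

We first fix the system model and recall the facts about weighted automata that we use.

\subsection{Preliminaries: Systems and Series}

A \emph{system} is a deterministic Mealy machine with finitely many states, all reachable, and with finite input and output alphabets. The alphabets are part of its description. The secret is the input stream, whose letters are independent and uniformly distributed. We write $H^n$ and $O^n$ for the first $n$ inputs and outputs. Logarithms are to base~2.

A \emph{series} is a function $c_1\cdots c_n\mapsto v\,M(c_1)\cdots M(c_n)\,v'$ on words, given by vectors and matrices over $\Q(i)$. It is \emph{positive} if it has such a description with nonnegative rational entries. We always consider series on a regular language of well-formed words and set them to zero elsewhere. A series is \emph{local} if each letter has a positive rational weight and the value of a well-formed word is the product of these weights. The following facts are standard and effective; see~\cite{BR11} for background.

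\begin{enumerate}
\item[(S1)] Positive series are closed under sums, pointwise products, and restriction to regular languages.
\item[(S2)] Let markers cut a word into fields. Let a finite automaton assign to each field a matrix from a finite list, with entries that are positive series of that field. Then the entries of the product of these matrices are positive series. The same holds for a product of scalar factors that each depend on two adjacent fields: multiply the even and the odd factors separately and use (S1).
\item[(S3)] A positive series is summable iff $\sum_cM(c)$ has spectral radius below~1 in a trimmed nonnegative automaton for it. Its sum is then a computable rational, and its tails decay exponentially in the word length. The statement about tails also holds for nonnegative real entries.
\item[(S4)] Let $p$ be a positive series with sum~1, supported on a prefix code of nonempty words. Then there is a system that outputs $w$ with probability $p(w)$ and afterwards outputs blanks forever. There is also one that restarts after each word.
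\end{enumerate}

For (S4), take a trimmed automaton with one initial state and one final state, the latter without outgoing transitions. Let $g_q$ be the total weight of the accepting paths from $q$. Give each transition the probability $M(c)_{qq'}g_{q'}/g_q$, and let the number of input letters be a common denominator of these probabilities.

\subsection{Leakage}

For $0<\alpha<\infty$ and $\alpha\neq1$, the R\'enyi entropy and Arimoto's conditional entropy~\cite{Arimoto77} are
\[
\Ent_\alpha(H)=\frac1{1-\alpha}\log\sum_h\Pr(h)^\alpha,\qquad
\Ent_\alpha(H\mid O)=\frac\alpha{1-\alpha}\log\sum_o\Big(\sum_h\Pr(h,o)^\alpha\Big)^{1/\alpha}.
\]
Their limits for $\alpha\to\infty$ are the min entropies used in~\cite{Smith09,FRS13}. Throughout, let $\beta=1/\alpha$. In a system with $d$ input letters, an output $o$ of length $n$ has $d^n\Pr(o)$ equally likely preimages. Substituting this gives
\begin{equation}\label{eq:leak}
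\Ent_\alpha(H^n)-\Ent_\alpha(H^n\mid O^n)=\frac{\log S_n}{1-\beta},
\qquad S_n=\sum_{|o|=n,\ \Pr(o)>0}\Pr(o)^\beta .
\end{equation}
This is the R\'enyi entropy of order $\beta$ of $O^n$, and it is nondecreasing in $n$. Its supremum is the \emph{total leakage} $L_\alpha$. The limit of~\eqref{eq:leak} divided by $n$ is the \emph{leakage rate} $\ell_\alpha$.

To see that this limit exists, let $\Pr_q(o)$ be the probability of $o$ from state $q$, and put $S_n^*=\sum_{|o|=n}(\sum_q\Pr_q(o))^\beta$, omitting zero terms. The sequence $S^*_n$ is submultiplicative. All states are reachable and $S_{n+1}=O(S_n)$, so $S_n\le S_n^*=O(S_n)$. Fekete's lemma applies.

The \emph{bounding problem} for $L_\alpha$ asks, given a system and a rational $r$, whether $L_\alpha\le r$. The problem for $\ell_\alpha$ is defined in the same way.

\begin{theorem}\label{thm:main}
Fix $\alpha\in\Q_{>0}\cup\{\infty\}$ with $\alpha\neq1$.
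\begin{enumerate}
\item If $\alpha\in\{\infty,\frac12,\frac13,\dots\}$, the bounding problems for $L_\alpha$ and $\ell_\alpha$ are decidable.
\item Otherwise, the bounding problem for $L_\alpha$ is $\Pi^0_1$-complete, even for integer bounds and systems that almost surely output only blanks from some point on. The bounding problem for $\ell_\alpha$ is $\Pi^0_1$-hard, even for strongly connected systems.
\end{enumerate}
\end{theorem}

\subsection{Examples}

The first two examples prove part~1 of the theorem by known arguments.

\paragraph*{Min Entropy}
For $\alpha=\infty$, the number $S_n$ counts the possible outputs. Hence $L_\infty\le r$ iff there are no $\lfloor2^r\rfloor+1$ paths with pairwise different outputs, which is the HyperCTL property given in~\cite{FRS13}. The rate is the logarithm of the spectral radius of a trimmed deterministic automaton for the outputs. This radius is algebraic and can be compared with $2^r$.

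\paragraph*{Repeated Guessing}
The order $\alpha=1/(k+1)$ governs the $k$-th moment of the number of guesses that an attacker needs~\cite{Arikan96}. For an integer $k\ge1$, the exponent $\beta=k+1$ is an integer, and $S_n$ is the probability that $\beta$ independent copies of the system agree on their first $n$ outputs (cf.~\cite{BS17}). This is a survival probability in a finite Markov chain with rational entries. So $\lim S_n$ is a computable rational and $\lim S_n^{1/n}$ is a computable algebraic number. Both bounds are decidable.

\paragraph*{Collision Entropy}
For $\alpha=2$, the leakage~\eqref{eq:leak} is $2\log\sum_o\sqrt{\Pr(o)}$. The argument with independent copies no longer applies. This is the simplest case of part~2, and the reader may keep it in mind in what follows.

\section{Sums of Quotients}
\label{sect:quotients}

In this section, $\theta\in(0,1]$ is a fixed rational and $K\ge1$ is a fixed integer. They specify how quickly our sums must converge.

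\subsection{Weights}

Let $\Pi\subset\mathbb C$ be an interval or a parallelogram with vertices in $\Q(i)$. A series \emph{lies in} $\Pi$ if it is a convex combination of the vertices whose coefficients are positive series. Equivalently, $t$ and $1-t$ are positive series for each of its affine coordinates $t\in[0,1]$; for the converse direction, use products of these as coefficients. Let $\Diamond$ be the square with vertices $\pm1,\pm i$.

\begin{definition}
A \emph{weight} is a function $W(u)=\mu(u)N(u)/D(u)$ on a regular language, given by a local series $\mu$, a series $N$ that lies in $\Diamond$, and a series $D$ such that $D-1$ is positive. Its \emph{cost} is
\[
\|W\|=\sum_u\big(\mu(u)D(u)^K\big)^\theta .
\]
We write $\F$ for the set of sums $\sum_uW(u)$ of weights of finite cost.
\end{definition}

These sums converge absolutely, because $\sum_u\mu(u)D(u)^K\le\|W\|^{1/\theta}$. The conditions on $N$ and $D$ are preserved by the products in (S1) and (S2): the vertices of $\Diamond$ form a group, and $DD'-1=(D-1)D'+(D'-1)$. We may therefore add weights by disjoint union and multiply them by marked concatenation. Their costs add and multiply accordingly. A constant factor is supplied by an extra letter.

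\begin{lemma}\label{lem:field}
$\F$ is a field that contains $\Q(i)$ and $\pi$. Every element of $\F$ is an element of $\Q(i)$ plus the sum of a weight of arbitrarily small cost.
\end{lemma}

\begin{proof}
By the preceding remarks, $\F$ is a ring containing $\Q(i)$. The second claim follows by splitting off the short words. A nonzero $x\in\F$ can thus be written as $x_0(1-y)$, where $x_0\in\Q(i)$ and $y$ is the sum of a weight of cost below~1. The marked star of this weight has finite cost and sum $1/(1-y)$. Finally, $\pi=4\arctan\frac12+4\arctan\frac13$, and the two arctangent series are weights on unary words $1^k$ with $D=2k+1$.
\end{proof}

\begin{lemma}\label{lem:rational}
Let $R$ be a rational function over $\Q(i)$ whose denominator has no zero on a product $\Pi_1\times\dots\times\Pi_d$ of intervals and parallelograms as above. There is a rational $C$ such that, for all series $z_j$ lying in $\Pi_j$, we can write $R(z_1,\dots,z_d)=CN/D$, where $N$ lies in $\Diamond$, $D-1$ is positive, and $D\le C$.
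\end{lemma}

\begin{proof}
Expand the fraction by the conjugate of its denominator and rescale. We obtain polynomials $N,D$ in the real affine coordinates $t_j\in[0,1]$ with $1<D\le C$ and $|\re N|+|\im N|<1$. By Bernstein's theorem (see~\cite{Handelman88}), a rational polynomial that is strictly positive on the unit cube is a nonnegative rational combination of products of the $t_j$ and $1-t_j$. Apply this to $D-1$ and to $1\pm\re N\pm\im N$.
\end{proof}

\subsection{Counter Machines}

Division allows us to compare two numbers that are written one after the other. The test is an elementary telescoping identity of the kind familiar from Lambert series.

\begin{lemma}\label{lem:counter}
From a two-counter machine one can compute a weight of finite cost with a real sum $X$, such that $X>0$ if the machine halts from empty counters and $X=0$ otherwise.
\end{lemma}

\begin{proof}
For $n\in\mathbb N$ put $d_k(n)=16^{-k}+16^{2n}$ if $k\ge0$, and $d_k(n)=1+16^{k+2n}$ if $k<0$. Consider
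\[
E(n,n')=\sum_{k\in\mathbb Z}\frac{(-1/16)^{|k|}}{d_k(n)\,d_k(n')}
=\sum_{k\in\mathbb Z}\frac{(-1)^k16^k}{(1+16^{k+2n})(1+16^{k+2n'})}.
\]
With $g(j)=1/(1+16^j)$ we have
\[
(16^{2n'}-16^{2n})\,E(n,n')=\sum_k(-1)^k\big(g(k+2n)-g(k+2n')\big).
\]
The differences for even $k$ telescope to $n'-n$, and so do those for odd $k$. Hence $E(n,n')=0$ for $n\neq n'$. On the diagonal,
\[
16^{2n}E(n,n)=\sum_{j\in\mathbb Z}\frac{(-1)^j16^j}{(1+16^j)^2}\ge\frac14-\frac2{15}>0 .
\]

Following Minsky~\cite{Minsky67}, store the counters $x,y$ in one register as $2^x3^y$. Each instruction then changes the control state and replaces a register value $cj+d$ by $c'j+d'$, where $c,d,c',d'\in\mathbb N$ belong to the instruction and $j\in\mathbb N$ is arbitrary. Consider the words
\[
\iota_11^{j_1}\ \langle k_1\rangle\ \iota_21^{j_2}\ \langle k_2\rangle\ \cdots\ \iota_l1^{j_l},
\]
where the $\iota_s$ are instructions and $\langle k\rangle$ is an integer in signed unary notation. Let $n_s$ and $n'_s$ be the old and the new register value specified by $\iota_s1^{j_s}$. We require that $n_1=1$ and that the control states form a path from the initial state to the halting state. These conditions are regular. Give the word the value
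\[
\varepsilon^{\,l+j_1+\dots+j_l}\prod_{s<l}\frac{(-1/16)^{|k_s|}}{d_{k_s}(n'_s)\,d_{k_s}(n_{s+1})}.
\]
Each factor of the denominator is 1 plus a positive series of two adjacent fields, so this is a weight. The denominator is at most $C^{\,l+j_1+\dots+j_l}$ for a computable $C$, and $\sum_k16^{-\theta|k|}$ is finite. We can therefore compute a rational $\varepsilon>0$ that makes the cost finite.

Summing over the $k_s$ turns the product into $\prod_{s<l}E(n'_s,n_{s+1})$. This is positive for a halting run and zero for every other sequence of steps.
\end{proof}

\subsection{Integrals}

Let $\Lambda_\eta$ be the rhombus with vertices $0$, $1$, and $\frac12\pm i\eta$. The following lemma is our finite-state form of Wolff's sums.

\begin{lemma}\label{lem:quadrature}
For every rational $\eta\in(0,\frac12]$ there are a weight $W$ of finite cost and a series $s$ lying in $\Lambda_\eta$ such that
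\[
\int_0^1G(t)\,dt=\sum_uW(u)\,G(s(u))
\]
for every function $G$ that is holomorphic in a neighborhood of $\Lambda_\eta$.
\end{lemma}

The proof is in Appendix~\ref{app:quadrature}. Applying the lemma to each variable gives the same statement for $[0,1]^d$ and $\Lambda_\eta^d$.

A \emph{period function} on a closed polydisc $Z$ centered at $0$ is a finite sum of functions
\[
z\mapsto c\int_{[0,1]^d}R(z,y)\,dy,
\]
where $c\in\F$ and $R$ is a rational function over $\Q(i)$ whose denominator has no zero on $Z\times[0,1]^d$. Period functions are holomorphic near $Z$. They are closed under sums, products, derivatives, and polynomial substitutions over $\Q(i)$ that respect the domains. They are also closed under divided Taylor remainders in any variable, since
\[
z^{-r}\Big(h(z)-\sum_{j<r}h_jz^j\Big)=\frac1{(r-1)!}\int_0^1(1-t)^{r-1}h^{(r)}(tz)\,dt .
\]
Their Taylor coefficients $h_j$ belong to $\F$, by Lemmas~\ref{lem:rational} and~\ref{lem:quadrature} with a small~$\eta$.

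\paragraph*{Algebraic Functions}
Let $f$ be analytic at $0$ and satisfy $\Phi(v,f(v))=0$ for some $\Phi\in\Q[v,y]$. Suppose that $f(0)$ is a simple root of $\Phi(0,\cdot)$. For small $v$,
\begin{equation}\label{eq:algebraic}
f(v)=\frac1{2\pi i}\oint\frac{y\,\partial_y\Phi(v,y)}{\Phi(v,y)}\,dy,
\end{equation}
where the contour is a small square around $f(0)$ with corners in $\Q(i)$. Since $1/\pi\in\F$, the function $f$ is a period function near $0$.

\section{Eliminating the Division}
\label{sect:division}

We now turn a sum of quotients into a sum of values of a prescribed function $f$, with positive coefficients.

\begin{theorem}\label{thm:division}
Let $a\ge1$ be an integer, let $K=2a$, and let $\theta\in(0,1]$ be rational. Let $f(v)=\sum_jf_jv^j$ be a period function on a disc $|v|\le\varepsilon$ with $\varepsilon>0$ rational. Assume that all $f_j$ are real and that $f_{2a+1}\neq0$. From a weight $W$ of finite cost with a real sum $X$, one can compute rationals $r_0,\dots,r_{2a}$, a local series $\mu$, and series $P>0$ and $Q$ such that $\varepsilon P\pm Q$ are positive and
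\[
\sum_w\mu(w)\,P(w)^a\,f\Big(\frac{Q(w)}{P(w)}\Big)=X+\sum_{j\le2a}r_jf_j .
\]
Moreover, $\sum_w(\mu(w)P(w)^a)^\theta$ and all $|r_j|^\theta$ are $O(\|W\|)$.
\end{theorem}

The algorithm uses finitely many automata that do not depend on $W$. Only their existence matters. For the rest of this section, let $e=2a+1$.

\subsection{Registers}

The registers are a complex number $B$ and a real number $A$. They range over the cone
\[
\Gamma=\{(B,A)\mid A>0,\ U_+\ge0,\ U_-\ge0\},\qquad U_\pm=\re B\pm\im B-A .
\]
We call $(U_+,U_-,A)$ the \emph{coordinates} of $(B,A)$. The quotients that we handle are
\[
G_n(B,A)=A^e\,\bar B^{\,n}/B^{n+1},\qquad 0\le n\le a .
\]

An \emph{expansion} of a function $E$ on $\Gamma$ is an identity
\[
E(B,A)=\sum_uW(u)\,G_{n(u)}(B_u,A),\qquad B_u=\re B+i\sigma(u)\im B+\gamma(u)A .
\]
Here $W$ is a weight, $n(u)$ is computed by a finite automaton, the series $\sigma$ lies in $\Diamond$, and the series $\gamma$ lies in $\frac12\Diamond$. None of these depends on $(B,A)$. The cost of the expansion is $\|W\|$. With $\tau=\pm\re\sigma-\im\sigma$ we have
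\begin{equation}\label{eq:cone}
\re B_u\pm\im B_u-\tfrac12A=\tfrac{1+\tau}2\,U_++\tfrac{1-\tau}2\,U_-+\big(\tfrac12+\re\gamma\pm\im\gamma\big)A .
\end{equation}
All three coefficients are positive series. In particular, $\re B_u\ge A/2$. We also have $\re B_u\le2\re B$.

The numerator and the denominator of a weight can be moved into the registers.

\begin{lemma}\label{lem:normal}
From an expansion of $E$ of finite cost $c$, one can compute an identity
\[
\re E(B,A)=\sum_u\mu(u)\,\re\big(\omega(u)\,G_{n(u)}(B'_u,A'_u)\big)
\]
with the following properties. The series $\mu$ is local. A finite automaton computes $n(u)$ and $\omega(u)\in\{\pm1,\pm i\}$. The point $(B'_u,A'_u)$ belongs to $\Gamma$, and its coordinates are obtained from those of $(B,A)$ by a matrix of positive series. Finally,
\[
\sum_u\big(\mu(u)(\re B'_u)^{2a}\big)^\theta\le C\,c\,(\re B)^{2a\theta},
\]
where $C$ depends only on $a$ and $\theta$.
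\end{lemma}

\begin{proof}
Write $W=\mu N/D$ and $N=\sum_{l=0}^3i^lc_l$, where the series $c_l$ lie in $[0,1]$. The polynomials $(j+x)^e$ for $1\le j\le e+1$ form a basis of the polynomials of degree at most $e$. So there are rationals $\kappa_j$ with $x=\sum_j\kappa_j\,t_j(x)^e$, where $t_j(x)=(j+x)/(2e+4)$. For positive real $D$ and $t$ we have $G_n(DB,tA)=t^eG_n(B,A)/D$. Therefore
\[
W\,G_n(B_u,A)=\sum_{l,j}\mu\,\kappa_j\,i^l\,G_n\big(DB_u,\;t_j(c_l)A\big).
\]
Record $(l,j)$ in an extra letter of weight $|\kappa_j|$, omit the terms with $\kappa_j=0$, and move the sign of $\kappa_j$ into $\omega$. The series $t=t_j(c_l)$ is nowhere zero and lies in $[0,\frac12]$. The new coordinates are $tA$ and
\[
D\big(\re B_u\pm\im B_u-\tfrac12A\big)+\tfrac12(D-1)A+\big(\tfrac12-t\big)A .
\]
By~\eqref{eq:cone} they have the required form. The final bound follows from $\re(DB_u)\le2D\re B$ and $K=2a$.
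\end{proof}

The next lemma provides expansions for the higher Taylor terms. It is proved in Appendix~\ref{app:expansion}. Put $\rho=1/(18a)$.

\begin{lemma}\label{lem:expansion}
Let $h(\delta,m)$ and $h^*(\delta,m,m')$ be period functions on $|\delta|\le\delta_0$ and $|m|,|m'|\le1/\rho$, where $\delta_0>0$ is rational. For every rational $\delta\in[0,\delta_0]$ and every $n\le a$, the functions
\[
G_n(B,A)\,h(\delta,A/B)\qquad\text{and}\qquad\frac{A^{e+1}}{|B|^2}\,h^*(\delta,A/B,A/\bar B)
\]
have expansions whose costs are bounded independently of $\delta$.
\end{lemma}

\subsection{The Recursion}

\begin{proof}[Proof of Theorem~\ref{thm:division}]
A \emph{type} is a pair $\tau=(\omega,n)$ with $\omega\in\{\pm1,\pm i\}$ and $0\le n\le a$. Put $T_\tau=f_e\re(\omega G_n)$.

\emph{Selecting one Taylor term.}
For each type, we claim that there is a finitely supported function $\nu_\tau$ from the points of $\Q(i)$ in the unit disc to the nonnegative rationals such that, for all $j>k\ge0$ with $j+k\le e$,
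\begin{equation}\label{eq:moments}
\sum_z\nu_\tau(z)\,z^j\bar z^k=
\begin{cases}\omega\big/\big(2\binom ek\big)&\text{if }(j,k)=(a+1+n,\,a-n),\\ 0&\text{otherwise.}\end{cases}
\end{equation}
The real and imaginary parts of these monomials are linearly independent and have mean zero on the disc. So no nontrivial real combination of them is nonnegative at all rational points of the disc. Their value vectors at these points therefore generate the whole space as a convex cone. The vectors and the target~\eqref{eq:moments} are rational, so the coefficients can be chosen rational.

For a small rational $\delta>0$ and $m=A/B$, define
\[
E_\tau(B,A)=\delta^{-e}\,|B|^{2a}\sum_z\nu_\tau(z)\,f\big(\delta(zm+\bar z\bar m)\big).
\]
Note that $|m|\le1$ on $\Gamma$ and that $|B|^{2a}m^j\bar m^k=A^{j+k}B^{a-j}\bar B^{a-k}$. Write $f(v)=\sum_{j\le e}f_jv^j+v^{e+1}g(v)$. By~\eqref{eq:moments},
\begin{equation}\label{eq:taylor}
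E_\tau=Y_\tau+T_\tau+\delta\,|B|^{2a}F(\delta,m,\bar m).
\end{equation}
Here $Y_\tau$ is a nonnegative rational combination of the terms $f_{2k}A^{2k}|B|^{2a-2k}$ with $k\le a$, and
\[
F(\delta,m,m')=\sum_z\nu_\tau(z)\,(zm+\bar zm')^{e+1}\,g\big(\delta(zm+\bar zm')\big).
\]
This is a period function on the polydisc of Lemma~\ref{lem:expansion}, with $\delta_0=\varepsilon\rho/2$.

\emph{Expanding the remainder.}
Every monomial $m^jm'^k$ of $F$ has $j+k\ge2a+2$. So exactly one of three cases holds: $k\le a$, or $j\le a$, or both exponents exceed $a$. If $k=a-n$, then $m^j$ is divisible by $m^{a+1+n}$. At $m'=\bar m$, the terms of the second case are the conjugates of those of the first. Hence
\[
|B|^{2a}F(\delta,m,\bar m)=\re\Big(2\sum_{n=0}^aG_n(B,A)\,h_n(\delta,m)+\frac{A^{e+1}}{|B|^2}\,h^*(\delta,m,\bar m)\Big).
\]
The functions $h_n$ and $h^*$ arise from $F$ by taking Taylor coefficients and divided remainders, so they are period functions.

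Expand the bracket by Lemma~\ref{lem:expansion} and multiply by $-\delta/f_e$, using $1/f_e\in\F$. The result has cost $O(\delta^\theta)$. Lemma~\ref{lem:normal} now turns~\eqref{eq:taylor} into
\begin{equation}\label{eq:recursion}
T_\tau(B,A)=E_\tau(B,A)-Y_\tau(B,A)+\sum_u\mu_\tau(u)\,T_{\tau(u)}(B'_u,A'_u).
\end{equation}
Fix $\delta\le\delta_0$ so small that, for all types,
\begin{equation}\label{eq:contraction}
\sum_u\big(\mu_\tau(u)(\re B'_u)^{2a}\big)^\theta\le\tfrac12(\re B)^{2a\theta}.
\end{equation}

\emph{Iterating.}
Multiply the given weight by a weight for $1/f_e$. This gives an expansion of $(X/f_e)\,G_0$ with $\sigma=1$ and $\gamma=0$. Apply Lemma~\ref{lem:normal} and evaluate at $(B,A)=(1,1)$. We obtain $X$ as a sum of terms $\mu(u_0)T_{\tau(u_0)}(B'_{u_0},A'_{u_0})$.

Now substitute~\eqref{eq:recursion} repeatedly. The terms that arise are indexed by words $w=u_0\#u_1\#\cdots\#u_r$ from a regular language. Each has a local coefficient $\mu(w)$, a type $\tau(w)$ computed by a finite automaton, and registers $(B_w,A_w)$. By (S2), the coordinates of the registers are positive series. By~\eqref{eq:contraction}, the sum of $(\mu(w)(\re B_w)^{2a})^\theta$ over the words with a given $r$ is $O(2^{-r}\|W\|)$. The functions $T_\tau$, $E_\tau$, and $Y_\tau$ are all $O((\re B)^{2a})$ on $\Gamma$. So the unexpanded part tends to zero, and
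\[
X=\sum_w\mu(w)\,E_{\tau(w)}(B_w,A_w)-\sum_w\mu(w)\,Y_{\tau(w)}(B_w,A_w),
\]
with absolute convergence.

Append to $w$ a letter for each $z$ in the support of $\nu_{\tau(w)}$, with weight $\delta^{-e}\nu_{\tau(w)}(z)$. Put
\begin{align*}
P&=|B|^2=A^2+A(U_++U_-)+\tfrac12(U_+^2+U_-^2),\\
Q&=2\delta A\re(z\bar B)=2\delta A\Big(A\re z+U_+\re\tfrac{(1-i)z}2+U_-\re\tfrac{(1+i)z}2\Big).
\end{align*}
The first sum becomes $\sum\mu P^af(Q/P)$. Since $|z|\le1$ and $2\delta\le\varepsilon$, the series $\varepsilon P\pm Q$ are positive. By (S1) and (S3), the second sum is a computable rational combination of the $f_{2k}$. The stated bounds follow by summing the estimate $O(2^{-r}\|W\|)$ over $r$.
\end{proof}

\section{Applications in Security}
\label{sect:security}

We now prove part~2 of Theorem~\ref{thm:main}. Let $\beta=1/\alpha=a/b$ with positive integers $a,b$, where $\beta$ is not an integer. Let $\varsigma\in\{\pm1\}$ be the sign of $1-\beta$. Fix $K=2a$ and $\theta=\min(1,1/\beta)$, and let $X\ge0$ be the number that Lemma~\ref{lem:counter} assigns to a given two-counter machine. Deciding whether $X=0$ is $\Pi^0_1$-hard~\cite{Minsky67}.

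\begin{lemma}\label{lem:power}
One can compute a summable positive series $p$ and a rational $r$ such that $\sum_wp(w)^\beta=r+\varsigma X$. The tails of both $p$ and $p^\beta$ decay exponentially.
\end{lemma}

\begin{proof}
The function $f(v)=(1+v)^\beta$ is a period function near $0$, by~\eqref{eq:algebraic} with $\Phi=y^b-(1+v)^a$. Its Taylor coefficients $\binom\beta j$ are rational. They are nonzero because $\beta$ is not an integer. Theorem~\ref{thm:division}, with some $\varepsilon<1$, gives
\[
\sum_w\mu\,P^a\,(1+Q/P)^\beta=r+\varsigma X,\qquad\sum_w(\mu P^a)^\theta<\infty .
\]

By the Hilbert--Waring theorem~\cite{Hilbert09}, every positive integer is a sum of at most $g$ many $a$-th powers, where $g$ depends only on $a$. The same follows for positive rationals by writing $n/d=nd^{a-1}/d^a$. Split every letter into copies whose weights are $a$-th powers of rationals and add up to the original weight. The first sum is unchanged, and the new local series has the form $\mu_0^a$ with $\mu_0$ local. The series
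\[
p=\mu_0^b\,P^{b-1}(P+Q)
\]
is positive and satisfies $p^\beta=\mu_0^aP^a(1+Q/P)^\beta$.

If $\beta<1$, summability of $p^\beta$ implies that of $p$. Let $\beta>1$. Before the splitting, $\mu^{1/\beta}P^b=(\mu P^a)^\theta$ is summable. By (S3), it stays summable when multiplied by $(1+\xi)^{|w|}$ for some $\xi>0$. Split each letter weight $x$ into one $a$-th power close to $x$ and at most $g$ small ones. Then the $(1/\beta)$-th powers of the parts add up to at most $(1+\xi)x^{1/\beta}$, so $p\le2\mu_0^bP^b$ is summable. A suitable splitting can be found by search, since summability is decidable.

The claim about tails follows from (S3) and $p^\beta\le2^\beta\mu_0^aP^a$.
\end{proof}

\subsection{Total Leakage}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2, for $L_\alpha$]
The bound holds iff~\eqref{eq:leak} satisfies it for every $n$. Each of these conditions compares algebraic numbers, so the problem is in $\Pi^0_1$.

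For hardness, take $p$ and $r$ from Lemma~\ref{lem:power}, and let $s=\sum_wp(w)$. We adjust the rationals $s$ and $r$. A fresh word with value $t^b$ adds $t^b$ to $s$ and $t^a$ to $r$. The choices $t=2$ and $t=\frac12$ change $s-r$ in opposite directions. After replacing $p$ by a suitable number of disjoint copies, we can therefore add fresh words until $s=r$. Taking copies again makes this number an integer. Fresh words with $t=1$ then raise it to a power of two. We arrive at
\begin{equation}\label{eq:balanced}
\sum_wp(w)=2^n,\qquad\sum_wp(w)^\beta=2^n+\varsigma JX
\end{equation}
with computable integers $n,J\ge1$.

Append an end marker to every word, and realize $2^{-n}p$ by the first system of (S4). The sums in~\eqref{eq:leak} converge to $\sum_w(2^{-n}p(w))^\beta$, because the contribution of unfinished words is bounded by a multiple of the tail of $p+p^\beta$. Hence
\[
L_\alpha=n+\frac{\log(1+\varsigma2^{-n}JX)}{1-\beta}.
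\]
This equals $n$ if $X=0$ and exceeds $n$ if $X>0$.
\end{proof}

Since HyperCTL model checking is decidable~\cite{FRS13}, we obtain a limit on the logical approach. It applies equally to every other logic with decidable model checking.

\begin{corollary}
Let $\alpha$ be a positive rational such that $1/\alpha$ is not an integer. No computable map takes a system and an integer $n$ to a finite Kripke structure and a HyperCTL formula such that the structure satisfies the formula iff $L_\alpha\le n$.
\end{corollary}

\subsection{Leakage Rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2, for $\ell_\alpha$]
Take $p$ from Lemma~\ref{lem:power}, and compute a rational $\kappa>1$ with $\sum_w\kappa^{2|w|}(p(w)+p(w)^\beta)<\infty$. Let $k$ be a large integer and put $\lambda=2^{(1-\beta)/k}$. Extend each word by an end marker and by as few blanks as make its length a multiple of $ak$. Then
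\[
\hat p(w)=p(w)\,2^{(b-a)|w|/(ak)}
\]
is a positive series with $\hat p(w)^\beta\lambda^{-|w|}=p(w)^\beta$. Choose $k$ so large that $\lambda$, $1/\lambda$, and $2^{(b-a)/(ak)}$ are below $\kappa$. Then $\sum_w\kappa^{|w|}(\hat p(w)+\hat p(w)^\beta)$ is finite.

A fresh word of length $ak$ with value $t^b2^{b-a}$ adds that value to $\sum\hat p$ and adds $t^a$ to $\sum\hat p^\beta\lambda^{-|w|}$. The choices $t=1$ and $t=\frac14$ change the difference of these sums in opposite directions, and $t=\frac12$ adds $2^{-a}$ to both. As in~\eqref{eq:balanced}, we can make the two sums equal to $2^n$ and $2^n+\varsigma JX$.

Divide by $2^n$ and append $nk$ further blanks to every word. Call the resulting distribution $q$, and realize it by the restarting system of (S4), which is strongly connected. The power series $V(z)=\sum_wq(w)^\beta z^{|w|}$ satisfies
\[
V(1/\lambda)=2^{-n\beta}\lambda^{-nk}(2^n+\varsigma JX)=1+\varsigma2^{-n}JX .
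\]
Every finite output factors uniquely into complete words and a proper prefix of a word. Hence
\[
\sum_jS_jz^j=\frac{U(z)}{1-V(z)},
\]
where $U(z)$ is the sum of $\Pr(u)^\beta z^{|u|}$ over the proper prefixes $u$. The $j$-th coefficient of $U$ is at most $\sum_{|w|>j}(q(w)+q(w)^\beta)$. So $U$ and $V$ converge for $|z|<\kappa$.

The radius of convergence $z_0$ of $\sum_jS_jz^j$ is therefore equal to, smaller than, or larger than $1/\lambda$ according as $V(1/\lambda)$ is equal to, larger than, or smaller than~1. Since $\ell_\alpha=-\log z_0/(1-\beta)$, we get $\ell_\alpha=1/k$ if $X=0$, and $\ell_\alpha>1/k$ if $X>0$.
\end{proof}

If a strongly connected system starts in its stationary distribution, its output is a stationary hidden Markov chain. The corresponding sums are within constant factors of $S^*_n$, so its R\'enyi entropy rate of order $\beta$ is $\ell_{1/\beta}$. The computable algebraic descriptions at integer orders~\cite{BS17} thus have no counterpart at any non-integer rational order.

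\begin{corollary}
Fix a positive rational $\beta$ that is not an integer. It is undecidable whether the R\'enyi entropy rate of order $\beta$ of a given irreducible stationary hidden Markov chain with rational parameters is at most a given rational.
\end{corollary}

\subsection{Other Measures of Uncertainty}

Suppose now that the secret is a single uniform bit and that all other inputs are noise. A terminating system of this kind is described by two positive series $p_0,p_1$, each with sum $\frac12$. The value $p_h(w)$ is the joint probability of the secret $h$ and the output $w$.

A \emph{normalized uncertainty measure} is a continuous function $\varphi:[0,1]\to\mathbb R$ with $\varphi(0)=\varphi(1)=0$ and $\varphi(\frac12)=1$. The corresponding leakage is
\[
L_\varphi=1-\sum_w\big(p_0(w)+p_1(w)\big)\,\varphi\Big(\frac{p_1(w)}{p_0(w)+p_1(w)}\Big),
\]
where $w$ ranges over the possible outputs. For $\varphi(z)=2\min(z,1-z)$, this is the total variation distance treated by Kiefer~\cite{Kiefer18}. The next theorem covers curved measures, such as $2\sqrt{z(1-z)}$, for which $L_\varphi$ is the squared Hellinger distance.

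\begin{theorem}\label{thm:measures}
Let $\varphi$ be the binary Shannon entropy, or a normalized uncertainty measure that is semialgebraic over $\Q$ and not piecewise affine. Given $p_0$, $p_1$, and a rational $r$, it is undecidable whether $L_\varphi\le r$.
\end{theorem}

\begin{proof}
Take $a=\theta=1$ and $K=2$. We first choose a rational $z_0\in(0,1)$ such that $f(v)=\varphi(z_0+v)$ is a period function near $0$, and such that either $f_3\neq0$ or $f$ is a polynomial of degree~2.

A semialgebraic $\varphi$ as in the theorem is analytic and not affine on some interval. At all but finitely many points of this interval, its value is a simple root of its minimal polynomial, and~\eqref{eq:algebraic} applies. Among these points we choose $z_0$ with $\varphi'''(z_0)\neq0$, unless $\varphi$ is quadratic there. For Shannon entropy, take $z_0=\frac13$ and use $\ln x=\int_0^1(x-1)/(1+y(x-1))\,dy$ and $1/\ln2\in\F$. In either case, fix a sufficiently small rational $\varepsilon<\min(z_0,1-z_0)$.

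Let $\mathcal E$ be the set of sums $\sum_wqP\,f(Q/P)$ in which $q$ and $\varepsilon P\pm Q$ are positive series, $P>0$, and $qP$ is summable. This set is closed under nonnegative rational combinations. From a weight $W$ of finite cost with a real sum $Y$, we can compute an element
\begin{equation}\label{eq:element}
Y+r_0f_0+r_1f_1+r_2f_2\in\mathcal E,\qquad r_j\in\Q,\quad r_j=O(\|W\|).
\end{equation}
For $f_3\neq0$, this is Theorem~\ref{thm:division}. For quadratic $f$, we have $Pf(Q/P)=f_0P+f_1Q+f_2Q^2/P$. Write $Y/f_2$ as a sum of terms $\pm q/D$ with $q$ and $D-1$ positive and $\sum qD^2=O(\|W\|)$. The pairs $(P,Q)=(2D,\varepsilon)$ and $(P,Q)=(2D(2D-1),\varepsilon(2D-1))$ give $Q^2/P=\varepsilon^2/(2D)$ and $Q^2/P=\varepsilon^2-\varepsilon^2/(2D)$. Using them with the coefficient $2q/\varepsilon^2$, according to the sign, yields~\eqref{eq:element}.

Next we remove the constants $f_j$. The vectors $(x_0,x_1,x_2)\in\Q^3$ with $\sum_jx_jf_j\in\mathcal E+\Q$ form a convex cone over $\Q$. By Lemma~\ref{lem:field} and by taking real parts, $\pm f_j$ is a rational plus a real sum $Y$ of arbitrarily small cost. By~\eqref{eq:element}, the cone contains vectors arbitrarily close to each of the six signed unit vectors. It is therefore all of $\Q^3$. Fix witnesses for these six vectors once and for all.

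Given $X$ from Lemma~\ref{lem:counter}, we can now compute $q,P,Q$ and a rational $r$ with $\sum_wqPf(Q/P)=r-X$. Put $p_1=q(z_0P+Q)$ and $p_0=q((1-z_0)P-Q)$. Both series are positive. Add fresh words on which only one of them is nonzero, so that both have the same positive sum $T/2$. These words contribute nothing, since $\varphi(0)=\varphi(1)=0$. After dividing by $T$, we have $L_\varphi=1-(r-X)/T$. This is at most $1-r/T$ iff $X=0$.
\end{proof}

\section{Conclusions and Open Problems}
\label{sect:conclusions}

For deterministic finite-state systems with a uniform secret stream, we have classified the bounding problem at $\alpha=\infty$ and at all positive rational R\'enyi orders other than~1. It is decidable when the leakage is determined by counting outputs or by comparing a fixed number of independent runs, and undecidable at all the remaining orders. The reduction relies on Theorem~\ref{thm:division}, which uses little about the entropy function and also applies to many other measures of uncertainty.

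Theorem~\ref{thm:main} makes no claim about $\alpha=1$ or about irrational orders. Lemma~\ref{lem:power} uses that $(P^b)^\beta$ is a polynomial in $P$, and this step has no direct analogue in those cases. Our result for Shannon entropy is the one for probabilistic systems in Theorem~\ref{thm:measures}.

Our lower bounds concern exact comparison with the bound, and they do not rule out approximation. The constructed systems are large and have many zero transition probabilities. It would be useful to know whether the dichotomy persists for a fixed number of states, or for hidden Markov chains with strictly positive parameters.

\appendix

\section{A Finite-State Quadrature Formula}
\label{app:quadrature}

We approximate the integral by a quadrature rule, write the error as a sum of smaller contour integrals, and treat these in the same way.

\begin{proof}[Proof of Lemma~\ref{lem:quadrature}]
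We first prove the statement with the rectangle $\Omega=[-\eta,1+\eta]+i[-\eta,\eta]$ in place of $\Lambda_\eta$.

\emph{The error of a quadrature rule.}
Fix an integer $d\ge1/\theta$ and a quadrature rule $I_0$ on $[0,1]$ that has rational nodes and coefficients and is exact for polynomials of degree below $d$. Let $I_n$ apply this rule to each of the $2^n$ dyadic subintervals. The functional $I_1-I_0$ is supported on finitely many rationals $t_0<t_1<\cdots$ in $[0,1]$, and it vanishes on polynomials of degree below $d$. It is therefore a rational combination $g\mapsto\sum_jc_j\,g[t_j,\dots,t_{j+d}]$ of divided differences.

For a binary word $x$, let $s_x=0.x$ and $h_x=2^{-|x|}$, and put $y_l=s_x+h_xt_l$. Telescoping gives, for smooth $g$,
\begin{equation}\label{eq:telescope}
\int_0^1g=I_ng+\sum_{|x|\ge n}h_x^{d+1}\sum_jc_j\,g[y_j,\dots,y_{j+d}].
\end{equation}
We apply this to products $g=kG$, using the Leibniz rule
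\[
(kG)[y_j,\dots,y_{j+d}]=\sum_{l=j}^{j+d}k[y_j,\dots,y_l]\;G[y_l,\dots,y_{j+d}].
\]

\emph{Returning to integrals.}
Let $r=\eta/5$, and let $\zeta_q(t)=r\,i^q(1-i+2it)$ for $q=0,\dots,3$. These maps parametrize the sides of the square with corners $r(\pm1\pm i)$, and $|\zeta_q|\le\eta$ on $\Omega$. Put $\phi_{x,q}(t)=s_x+\zeta_q(t)$. This map sends $\Omega$ into itself. Assume $2^{-n}\le r/2$. For $|x|\ge n$, Cauchy's formula gives
\[
G[y_l,\dots,y_{j+d}]=\frac1\pi\sum_q\int_0^1k_{j,l,q}(h_x,t)\,G(\phi_{x,q}(t))\,dt,
\qquad
k_{j,l,q}(h,t)=\frac{r\,i^q}{\prod_{l'=l}^{j+d}(\zeta_q(t)-ht_{l'})}.
\]
We index these finitely many kernels by $\tau=(j,l,q)$ and add the kernel $k_0=1$. Their denominators have no zeros for real $t$ and $h\in[0,r/2]$, because $|\zeta_q(t)|\ge r$ there.

Put $J_\tau(h,G)=\int_0^1k_\tau(h,t)G(t)\,dt$. Then~\eqref{eq:telescope} becomes
\begin{equation}\label{eq:quadrec}
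J_\tau(h,G)=I_n\big(k_\tau(h,\cdot)G\big)+\frac1\pi\sum_{|x|\ge n}\ \sum_{\tau'=(j,l,q)}h_x^{d+1}\,R_{\tau\tau'}(h,s_x,h_x)\,J_{\tau'}(h_x,G\circ\phi_{x,q}),
\end{equation}
where $R_{\tau\tau'}=c_j\,k_\tau(h,\cdot)[y_j,\dots,y_l]$. A divided difference of a rational function is rational, with the product of the denominators at the nodes as its denominator. Hence Lemma~\ref{lem:rational} applies to $R_{\tau\tau'}$ on $[0,r/2]\times[0,1]\times[0,r/2]$, with a constant that does not depend on $n$. The series $s_x$ lies in $[0,1]$, and $h_x$ lies in $[0,r/2]$ for $|x|\ge n$.

\emph{Iterating.}
Replace $1/\pi$ by a fixed weight from Lemma~\ref{lem:field}, and iterate~\eqref{eq:quadrec}, starting from $J_0(0,G)=\int_0^1G$. Each round writes one field, consisting of $x$, $\tau'$, and a word for $1/\pi$. A last letter selects a node $t$ of $I_n$. Every factor depends on at most two adjacent fields, so the resulting coefficients form a weight.

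One round multiplies the cost by at most
\[
C\sum_{|x|\ge n}h_x^{(d+1)\theta}=C\sum_{l\ge n}2^{\,l(1-(d+1)\theta)},
\]
with $C$ independent of $n$. Fix $n$ so large that this is at most $\frac12$. The total cost is then finite. The unexpanded part tends to zero, since all remaining integrals are $O(\sup_\Omega|G|)$.

The point at which $G$ is evaluated has the form $\phi_{x_1,q_1}\circ\dots\circ\phi_{x_l,q_l}(t)$. Each map
\[
\phi_{x,q}=s_x\,(1+\zeta_q)+(1-s_x)\,\zeta_q
\]
is a convex combination of two fixed rational affine maps of $\Omega$ into itself, with positive series as coefficients. It therefore acts on convex combinations of the vertices of $\Omega$ by a stochastic matrix of positive series. By (S2), the evaluation point is a series lying in $\Omega$.

\emph{From the rectangle to the rhombus.}
Cut $(0,1)$ into the intervals $[2^{-k-1},2^{-k}]$ for $k\ge1$ and their mirror images under $t\mapsto1-t$. Apply the formula just proved to each interval. The map $t\mapsto(1+t)/4$ sends $\Omega$ into $\Lambda_\eta$. Multiplication by $2^{1-k}$ forms a convex combination with the vertex $0$, and $\Lambda_\eta$ is invariant under the reflection. With $k$ written in unary, all evaluation points thus form a series lying in $\Lambda_\eta$. The cost is multiplied by the finite factor $2\sum_{k\ge1}2^{-(k+1)\theta}$.
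\end{proof}

\section{Expanding the Higher Taylor Terms}
\label{app:expansion}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
All contour integrals below run along the square with corners $\rho(\pm1\pm i)$, which is contained in $2\rho\Diamond$. We parametrize its sides affinely by $[0,1]$.

We repeatedly use the following \emph{discretization}. Consider an integral
\[
c\int_{[0,1]^d}R(\delta,y)\,\Psi(y)\,dy,
\]
where $c\in\F$ and the denominator of the rational function $R$ has no zero on $[0,\delta_0]\times[0,1]^d$. Choose $\eta$ so small that it has no zero on $[0,\delta_0]\times\Lambda_\eta^d$ either, and that the parametrizations of the sides map $\Lambda_\eta$ into $3\rho\Diamond$. If $\Psi$ is holomorphic near $\Lambda_\eta^d$, Lemmas~\ref{lem:rational} and~\ref{lem:quadrature} turn the integral into $\sum_uW(u)\Psi(s(u))$. The weight $W$ and the series $s$ do not depend on $\Psi$. The cost of $W$ is bounded independently of the rational $\delta$, which we treat as a constant series lying in $[0,\delta_0]$. From now on we suppress $\delta$ and write $m=A/B$.

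\emph{The first function.}
We show by induction on $n$ that $G_n(B,A)h(m)$ has an expansion of bounded cost in which $\sigma=1$ and $\gamma$ lies in $3(n+1)\rho\Diamond$, and which is valid whenever $\re B>3(n+1)\rho A>0$. This suffices, since $3(a+1)\rho\le\frac12$.

Put $\tilde h=h$ if $n=0$, and $\tilde h(m)=n\int_0^1(1-t)^{n-1}h(tm)\,dt$ otherwise. This is a period function whose $j$-th Taylor coefficient is $h_j/\binom{j+n}n$. Comparing coefficients gives
\begin{equation}\label{eq:cauchy}
h(m)=\frac1{2\pi i}\oint\frac{\tilde h(1/\gamma)}{(1-\gamma m)^{n+1}}\,\frac{d\gamma}\gamma .
\end{equation}
Multiply by $G_n$ and discretize, with $\Psi=A^e\bar B^n(B-\gamma A)^{-n-1}$. The result is
\[
G_n(B,A)h(m)=\sum_uW(u)\,\frac{A^e\bar B^n}{B_u^{n+1}},\qquad B_u=B-\gamma(u)A,
\]
where $\gamma(u)$ lies in $3\rho\Diamond$. Substituting $\bar B=\overline{B_u}+\overline{\gamma(u)}A$ yields
\[
\frac{A^e\bar B^n}{B_u^{n+1}}=\sum_{j=0}^n\binom nj\,\overline{\gamma(u)}^{\,n-j}\,G_j(B_u,A)\,\Big(\frac A{B_u}\Big)^{n-j}.
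\]
The first two factors can be absorbed into the weight. The term with $j=n$ has the required form. For $j<n$, we have $\re B_u>3n\rho A$, so the induction hypothesis applies to $G_j\cdot m^{n-j}$ at $(B_u,A)$. We concatenate the two expansions. Their displacements add and their costs multiply, which completes the induction.

\emph{The second function.}
Applying~\eqref{eq:cauchy} with $n=0$ in both variables gives
\[
\frac{A^{e+1}}{|B|^2}\,h^*(m,\bar m)=\frac1{(2\pi i)^2}\oint\!\!\oint\frac{A^{e+1}\,h^*(1/\gamma_1,1/\gamma_2)}{\lambda_1\lambda_2}\,\frac{d\gamma_1\,d\gamma_2}{\gamma_1\gamma_2},
\]
where $\lambda_1=B-\gamma_1A$ and $\lambda_2=\bar B-\gamma_2A$. Both have real part at least $(1-\rho)A$. We merge them by Feynman's parameter formula and then lower the order of the pole by Cauchy's formula:
\[
\frac A{\lambda_1\lambda_2}=\int_0^1\frac{A\,dt}{(t\lambda_1+(1-t)\lambda_2)^2}
=\frac1{2\pi i}\int_0^1\!\!\oint\frac1{t\lambda_1+(1-t)\lambda_2-\gamma_3A}\,\frac{d\gamma_3}{\gamma_3^2}\,dt .
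\]
The integrand now depends on the registers only through
\[
\Psi=G_0(\re B+i\sigma\im B+\gamma A,\ A),\qquad\sigma=2t-1,\quad\gamma=-t\gamma_1-(1-t)\gamma_2-\gamma_3 .
\]
If $t$ lies in $\Lambda_\eta$, then $\sigma$, $t$, and $1-t$ lie in $\Diamond$. If moreover the $\gamma_j$ lie in $3\rho\Diamond$, then $\gamma$ lies in $9\rho\Diamond\subseteq\frac12\Diamond$. These statements hold both for numbers and for series. By~\eqref{eq:cone}, the denominator of $\Psi$ has real part at least $A/2$ throughout this parameter region, so $\Psi$ is holomorphic near it. Discretization yields the required expansion.
\end{proof}

\end{document}
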